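# Private Gradient Methods Pay Only the Logarithm of the Condition Number When Every Dataset Is Polyak–Łojasiewicz

Claude

*Autonomous unpublished manuscript*

## Abstract

The Polyak–Łojasiewicz (PL) condition is the usual substitute for strong convexity in private learning. Under it, the bound for private gradient descent with an optimized noise schedule exceeds the strongly convex rate by the condition number $\kappa$. We determine the cost of curvature when every dataset over the sample space satisfies the condition. With $N$ samples, dimension $D$ and privacy budget $R$, the optimal excess risk of noisy-gradient methods has order
$$\frac{G^2D}{\mu N^2R}\,\ln\min\Big\{\kappa,\frac{N^2R}{D}\Big\}.$$
The upper bound needs neither convexity nor a unique minimizer, and it remains valid without smoothness. The lower bound covers all adaptive schedules, momentum rules and iteration counts. The key fact is that losses which are PL on every dataset satisfy the strong convexity inequality along vector fields that do not depend on the data. Our algorithm aggregates these fields using polynomially many private gradients, although its computation on public quantities can be exponential. The method extends to constraints, other Łojasiewicz exponents, second-order optimality conditions and local privacy.

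## 1 Introduction

Private training usually adds Gaussian noise to each gradient, so each iteration uses part of a fixed privacy budget. A slowly converging algorithm must therefore work with noisier gradients, and poor conditioning becomes a demand for more data.

For strongly convex losses this effect can be avoided. Up to logarithms, the optimal excess risk is
$$\mathcal E\triangleq\frac{G^2D}{\mu N^2R}$$
whatever the smoothness [3]. For non-convex losses, fast rates are usually derived from the PL condition [21]. Hong, Wang and Zhou [12] computed how the noise of each iteration affects the final loss and optimized the budget allocation. Their exponentially decaying schedule removes a factor $\ln N$ and gives $O(\kappa\mathcal E)$. The remaining factor $\kappa$ is the number of steps gradient descent needs to halve its error, and it persists in later analyses [18]. Two questions follow: 1) *Must a private method pay for all of these steps?* 2) *What is the best dependence on curvature that any use of the budget can achieve?*

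We answer both when PL is a property of the model, meaning that it holds for every dataset. Our contributions are as follows.

1) We show that such a model has a data-independent substitute for the displacement $\theta-u$ in the definition of strong convexity (Lemma 4.2).

2) We give a noisy-gradient method with excess risk $O(\mathcal E\ln(e\kappa))$ (Theorem 4.6). It rests on a guarantee for arbitrary non-convex losses: stationarity along $K$ prescribed vector fields can be reached at the convex rate, with $\ln K$ in place of the dimension (Theorem 4.4).

3) We prove that the logarithm is necessary for every noisy-gradient method (Theorem 4.7).

4) We extend the upper bound to other landscapes and to population risk under local privacy (Theorems 4.8 and 4.9).

These results concern data efficiency and give no polynomial running time. Our assumption is also stronger than requiring PL on the input dataset alone, which is all that gradient descent uses.

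## 2 Related Work

**Dynamic Budget Allocation.** Decreasing noise was proposed in [15, 22]. It was analyzed under PL in [12] and for accelerated methods in [14], and [4] treats the schedule as a control problem. These works optimize the noise of a given iteration. We optimize over the iteration as well.

**Utility Bounds.** Table 1 lists the closest results. Variance reduction helps when sample losses are smooth [1, 18], but the published bounds still grow polynomially with the smoothness constant. Asi, Levy and Duchi [2] avoid smoothness by assuming convexity. Non-private lower bounds under PL [17, 23] concern methods that know only the function class, whereas our method knows the model.

*Table 1. Excess empirical risk for $R\le1$. Here $\bar\kappa=\min\{\kappa,\,1+2N^2R/D\}$, and tildes hide logarithms.*

| Method | Assumption | Excess risk |
|---|---|---|
| Minimax rate [3] | strong convexity | $\tilde\Theta(\mathcal E)$ |
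| GD, static schedule [12, 21] | PL on the input | $\tilde O(\kappa\mathcal E)$ |
| GD, dynamic schedule [12] | PL on the input | $O(\kappa\mathcal E)$ |
| Variance reduction [18] | PL on the input | $\tilde O(\kappa\mathcal E)$ |
| **Theorem 4.6** | PL on all datasets | $O(\mathcal E\ln(e\bar\kappa))$ |
| **Theorem 4.7**, all noisy-gradient methods | PL on all datasets | $\Omega(\mathcal E\ln\bar\kappa)$ |

**Techniques.** Lemma 4.2 is a quantitative version of Martínez-Legaz's characterization of functions that are invex with a common kernel [16]. Our choice of query points follows approachability and defensive forecasting [5, 20], and is related to expected variational inequalities [24]. Exponential weights on quadratic surrogates [11] and geometrically growing epochs [10] are standard. The idea of paying for information about the optimal decision, rather than about the whole instance, comes from [8, 19]. Our lower bound shares with [9] the idea of making very many candidate minimizers hard to distinguish from noisy gradients.

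## 3 Private Gradient Methods

**Notations.** A *model* consists of a sample space $\mathcal X$ and a loss $f(\theta;x)$ with $\theta\in\mathbb R^D$. Both are public. We take $\mathcal X$ finite, and no bound depends on its size. Each $f(\cdot;x)$ is continuously differentiable and bounded below.

A *mixture* is a probability vector $\nu$ on $\mathcal X$. Write $f_\nu=\sum_x\nu(x)f(\cdot;x)$ and $f_\nu^*=\inf f_\nu$. We identify a dataset $d\in\mathcal X^N$ with its empirical distribution. The expected excess risk of an output $\hat\theta$ is $\operatorname{EER}=\mathbb E f_d(\hat\theta)-f_d^*$.

**Definition 3.1 (PL condition).** A function $F$ is $\mu$-PL if $\|\nabla F(\theta)\|^2\ge2\mu(F(\theta)-\inf F)$ for all $\theta$.

**Assumptions.**

- **(A1)** $\|\nabla f(\theta;x)-\nabla f(\theta;x')\|\le G$ for all $\theta,x,x'$.
- **(A2)** $f_d$ is $\mu$-PL for every $d\in\mathcal X^N$.
- **(A3)** On the input dataset, $\nabla f_d$ is $M$-Lipschitz. We put $\kappa=M/\mu\ge1$ and allow $M=\infty$.

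Losses that are $G/2$-Lipschitz satisfy (A1). We use the weaker form because a non-constant PL function with a bounded set of minimizers cannot be globally Lipschitz.

An example for (A2) is $f(\theta;x)=\ell(\Phi(\theta);x)$, where $\ell$ is strongly convex and the Jacobian satisfies $\Phi'\Phi'^\top\succeq cI$ for some $c>0$. Such a loss can be non-convex and have a manifold of minimizers. We assume no representation of this kind.

**Definition 3.2 (Noisy-gradient method).** At each of a bounded number of steps, the method chooses $\theta_t$ and $\sigma_t$ from the model, its own coins and earlier answers. It receives
$$g_t=\nabla f_d(\theta_t)+G\sigma_tZ_t/N,\qquad Z_t\sim\mathcal N(0,I).$$
It must keep $\sum_t\sigma_t^{-2}\le R$, and it may output any function of its coins and answers.

This class contains the full-batch algorithms of [12], with or without momentum.

**Definition 3.3 (zCDP [6]).** An algorithm is $\rho$-zCDP if, for every $\alpha>1$, replacing one sample changes its output law by at most $\alpha\rho$ in Rényi divergence of order $\alpha$.

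By (A1), step $t$ is a Gaussian mechanism of cost $1/(2\sigma_t^2)$. Composition [6] shows that a method with a predetermined schedule, such as ours, is $R/2$-zCDP. Privacy does not depend on (A2) or (A3).

## 4 Dynamic Policies with Optimal Dependence on Curvature

All proofs are given in full in Appendix B.

### 4.1 Descent Fields Shared by All Datasets

Let $\mathcal P$ be a closed convex set of mixtures. We work with the PL condition with a slack $\zeta\ge0$:
$$2\mu\big(f_\nu(\theta)-f_\nu^*-\zeta\big)\le\|\nabla f_\nu(\theta)\|^2\qquad\text{for all }\nu\in\mathcal P,\ \theta\in\mathbb R^D.\tag{1}$$

**Lemma 4.1.** Under (A1) and (A2), condition (1) holds on the set of all mixtures with $\zeta=DG^2/(2\mu N^2)$.

Define $\tilde f_\nu(u)=\inf_{u'}\{f_\nu(u')+G\|u-u'\|\}$, which lies between $f_\nu^*$ and $f_\nu(u)$.

**Lemma 4.2 (Common descent fields).** Under (A1), condition (1) holds if and only if there are vectors $v_u(\theta)$, independent of $\nu$, such that
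$$\mu\big(f_\nu(\theta)-\tilde f_\nu(u)-\zeta\big)\le\langle\nabla f_\nu(\theta),v_u(\theta)\rangle-\tfrac12\|v_u(\theta)\|^2\tag{2}$$
for all $\nu\in\mathcal P$ and $\theta,u\in\mathbb R^D$. They can be chosen continuous in $u$, with $v_u(\theta)$ in the convex hull of $\{\nabla f(\theta;x):x\in\mathcal X\}$.

Strong convexity is this inequality with $v_u(\theta)=\mu(\theta-u)$, with $\zeta=0$, and with $f_\nu$ in place of $\tilde f_\nu$. In general $v_u(\theta)$ comes from a convex quadratic program over mixtures, which involves no private data. The path of gradient descent may depend on the dataset in a complicated way, but an adequate descent field is specified by the $D$ coordinates of $u$.

### 4.2 Aggregating Descent Fields

We keep a distribution over the index $u$ and query the gradient where the averaged field predicts no descent for any sample. Queries lie in the countable set
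$$\Theta_0=\{\theta\in\mathbb Q^D:\|\nabla f(\theta;x)\|<2G\text{ for all }x\}.$$
In this subsection the fields $v_u$ are arbitrary, provided they are measurable in $u$ and have norm at most $2G$ on $\Theta_0$. The fields of Lemma 4.2 qualify.

> **Algorithm 1 (One epoch).** Input: a prior $\pi$ on $u$, a length $T$ and a noise level $\varsigma$. Set $w_1=\pi$ and $\eta=1/(\varsigma^2+8G^2)$. For $t=1,\dots,T$:
>
> 1. Let $\bar v_t=\int v_u\,w_t(du)$. Choose a finitely supported distribution $p_t$ on $\Theta_0$ with
> $$\mathbb E_{\theta\sim p_t}\langle\bar v_t(\theta),\nabla f(\theta;x)\rangle<\frac1{\eta T}\quad\text{for every }x\in\mathcal X.\tag{3}$$
> 2. Draw $\theta_t\sim p_t$ and observe $g_t=\nabla f_{\nu_t}(\theta_t)+\varsigma Z_t$.
> 3. Put $\gamma_t(u)=\langle g_t,v_u(\theta_t)\rangle-\frac12\|v_u(\theta_t)\|^2$ and $w_{t+1}(du)\propto e^{\eta\gamma_t(u)}w_t(du)$.
>
> Return a uniformly random iterate $\hat\theta$.

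The batches $\nu_t$ are independent random mixtures with mean $\nu$, drawn independently of the noise and the algorithm's coins. For empirical risk minimization, $\nu_t=\nu=d$.

**Lemma 4.3.** A distribution satisfying (3) always exists and can be chosen measurably.

**Theorem 4.4 (Arbitrary landscapes).** Assume only (A1). For every distribution $Q$ on the index $u$,
$$\mathbb E\int\Big[\langle\nabla f_\nu(\hat\theta),v_u(\hat\theta)\rangle-\tfrac12\|v_u(\hat\theta)\|^2\Big]Q(du)\le\frac{\varsigma^2+8G^2}{T}\big(1+\mathrm{KL}(Q\|\pi)\big).\tag{4}$$

One epoch spends the whole budget when $T=\lceil4N^2R\rceil$ and $\varsigma^2=G^2T/(N^2R)$. The prefactor in (4) is then at most $3G^2/(N^2R)$.

For example, take any $K$ fields $e_u$ of norm at most one, and put $a=G\sqrt{6(1+\ln K)}/(N\sqrt R)$. If $a\le 2G$, applying (4) to $v_u=ae_u$ with a uniform prior gives
$$\mathbb E\langle\nabla f_d(\hat\theta),e_u(\hat\theta)\rangle\le a\quad\text{for every }u.$$
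Neither the curvature nor the initial error appears in this bound.

### 4.3 Noise Influences and the Dynamic Schedule

Now use the fields of Lemma 4.2 and run $J$ epochs from any $\hat\theta_0\in\Theta_0$. Epoch $j$ has length $T_j$, noise level $\varsigma_j$ and prior
$$\pi_j=\mathcal N\Big(\hat\theta_{j-1},\frac{4\varepsilon_j}{\mu}I\Big),\qquad\text{where }\varepsilon_j\triangleq\frac{\varsigma_j^2+8G^2}{\mu T_j}.$$

**Theorem 4.5 (Influence of each epoch).** Assume (A1) and (1). Let $\nu\in\mathcal P$, and let $f_\nu$ be $\mu$-PL and $M$-smooth. Let $k\ge1$ satisfy either $k\ge\kappa$ or $k\ge\max_j4G^2/(\mu D\varepsilon_j)$. Then
$$\mathbb Ef_\nu(\hat\theta_J)-f_\nu^*\le4^{-J}\frac{2G^2}{\mu}+\frac43\zeta+3D\ln(ek)\sum_{j=1}^J4^{j-J}\varepsilon_j.\tag{5}$$

*Sketch of proof.* Combine (2) and (4), taking $Q$ to be a narrow Gaussian at the nearest minimizer. Curvature determines only how narrow $Q$ must be, so it enters the KL divergence through a logarithm.

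The bound (5) has the form found in [12], with contraction factor $1/4$ in place of $1-1/\kappa$. The allocation rule of [12] makes each budget proportional to the square root of its influence. Here this means doubling the budget after each epoch.

**Theorem 4.6 (Dynamic schedule).** Assume (A1)–(A3). Let $T_j=T=\lceil4N^2R\rceil$ and $J=\lceil\log_4(1+T)\rceil$. Throughout epoch $j$ use $\sigma_t^2=2^{J+1-j}T/R$, so that $\varsigma_j=G\sigma_t/N$. The resulting noisy-gradient method is $R/2$-zCDP, and
$$\operatorname{EER}\le\frac{G^2D}{\mu N^2}\Big(1+\frac{25\ln(e\bar\kappa)}{R}\Big),\qquad\bar\kappa=\min\Big\{\kappa,\ 1+\frac{2N^2R}{D}\Big\}.$$

### 4.4 A Lower Bound for Every Schedule

**Theorem 4.7.** There are absolute constants $c,\kappa_0>0$ with the following property. Fix $G,\mu,M,N,R$ and $D\ge13$ with $\bar\kappa\ge\kappa_0$. There is a model satisfying (A1), all of whose mixtures are $\mu$-PL and $M$-smooth, on which every noisy-gradient method has
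$$\max_{d\in\mathcal X^N}\operatorname{EER}\ge c\,\frac{G^2D\ln\bar\kappa}{\mu N^2R}.$$

*Sketch of proof.* Each sample loss is a smoothed cone with a narrow well at its apex. Reaching the well requires locating the apex among $\bar\kappa^{\Omega(D)}$ candidates, and the cone reveals information at a bounded rate.

Averaging such losses would ordinarily create spurious minima. We prevent this with one extra coordinate that opens a well only when its sample has weight above about $3/4$. At that weight the averaged cone already points to the same location.

### 4.5 Discussion

**Sample efficiency.** Let $R\le1$. To guarantee excess risk $\Delta$, the bound of [12] asks for $N$ of order $G\sqrt{\kappa D/(\mu R\Delta)}$. Theorem 4.6 replaces $\kappa$ by $\ln(e\kappa)$. The resulting risk is optimal among noisy-gradient methods in the range of Theorem 4.7. It is optimal up to logarithms among all private algorithms, because the quadratic losses in the lower bound of [3] satisfy our assumptions.

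**Ill-conditioned losses.** Every point of $\Theta_0$ has excess risk at most $2G^2/\mu$. The bound $O(\kappa\mathcal E)$ therefore becomes uninformative once $\kappa\ge N^2R/D$. Ours stays within a logarithm of $\mathcal E$ even for $\kappa=\infty$. The algorithm and its schedule do not use $M$.

**Restricted families of datasets.** Theorem 4.5 needs (1) only on a convex family $\mathcal P$ containing the input. Thus Theorem 4.6 also holds when PL is guaranteed for all mixtures satisfying convex conditions on the data, such as class balance or a lower bound on the second-moment matrix.

### 4.6 Extension to Other Landscapes

The gradient can be replaced by other tests of local optimality. Let $\Theta$ be any parameter set and let $\Theta_0\subseteq\Theta$ be countable. A *probe* assigns to each $\theta\in\Theta_0$ a closed convex cone $\mathcal K_\theta\subseteq\mathbb R^m$ and vectors $\phi(\theta;x)\in\mathbb R^m$ with
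$$\|\phi(\theta;x)\|\le2G,\qquad\|\phi(\theta;x)-\phi(\theta;x')\|\le G.$$
Its *residual* $r_\nu(\theta)$ is the norm of the projection of $\sum_x\nu(x)\phi(\theta;x)$ onto $\mathcal K_\theta$. We require $\inf_{\Theta_0}r_\nu=0$ for every mixture.

**Theorem 4.8.** Suppose $f_\nu(\theta)-f_\nu^*\le\omega(r_\nu(\theta)^2)$ for all $\nu\in\mathcal P$ and $\theta\in\Theta_0$, where $\omega$ is concave and strictly increasing. For every finite nonempty $U\subseteq\Theta$, some $R/2$-zCDP algorithm satisfies
$$\mathbb Ef_d(\hat\theta)\le\min_{u\in U}f_d(u)+\omega\Big(\frac{6G^2(1+\ln|U|)}{N^2R}\Big)\qquad\text{for all datasets }d\in\mathcal P.$$

For Lipschitz losses on a bounded domain, take $U$ to be a fine net, so that $\ln|U|=\tilde O(D)$. The following probes are covered whenever they satisfy the norm bounds.

- **Łojasiewicz exponents.** For $1\le\alpha\le2$, the condition $f_\nu-f_\nu^*\le(L\|\nabla f_\nu\|)^\alpha$ gives risk $\tilde O\big((LG\sqrt D/(N\sqrt R))^\alpha\big)$. This is the rate of [18] without its smoothness-dependent factor.
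- **Constraints.** On a compact convex domain, use the gradient and let $\mathcal K_\theta$ be the negative of the tangent cone.
- **Saddle points.** Append the Hessian to the gradient, with the cone of negative semidefinite matrices. Then only approximate *second-order* stationary points need to be nearly optimal.

### 4.7 Generalization Bounds under Local Privacy

Suppose $N$ clients hold independent samples from $P$ and do not trust the server. Client $t$ sends the single message $\nabla f(\theta_t;x_t)+GZ_t/\sqrt R$, which is $R/2$-zCDP with respect to $x_t$.

**Theorem 4.9.** Assume (A1), and (1) with $\zeta=0$. Let $P\in\mathcal P$ with $f_P$ being $M$-smooth, and let $R\le1$ and $N\ge4$. The server can choose its queries so that
$$\mathbb Ef_P(\hat\theta)-f_P^*=O\Big(\frac{G^2D\ln(e\kappa)}{\mu NR}\Big).$$

Apart from the logarithm, this is the order required for locally private mean estimation [7], with $R$ in the role of $\epsilon^2$.

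## 5 Conclusion

When a model is PL on every dataset, the cost of curvature for noisy-gradient methods is logarithmic, and no schedule removes that logarithm. The budget is spent identifying one of a public family of descent fields, so the length of the descent path no longer matters. Three questions remain open here: whether the bound can be attained in polynomial time, whether other private algorithms can remove the logarithm, and what the optimal population risk is with a trusted server.

## References

[1] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML 2023.

[2] H. Asi, D. Levy, J. Duchi. Adapting to function difficulty and growth conditions in private optimization. NeurIPS 2021.

[3] R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS 2014.

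[4] U. Biccari, Y. Song. When to spend privacy: optimal allocation in private learning. arXiv:2610.39954.

[5] D. Blackwell. An analog of the minimax theorem for vector payoffs. Pacific J. Math., 1956.

[6] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.

[7] J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. JASA, 2018.

[8] D. Foster, A. Rakhlin, A. Sekhari, K. Sridharan. On the complexity of adversarial decision making. NeurIPS 2022.

[9] L. Hamilton, A. Moitra. A no-go theorem for robust acceleration in the hyperbolic plane. NeurIPS 2021.

[10] E. Hazan, S. Kale. Beyond the regret minimization barrier. JMLR, 2014.

[11] D. van der Hoeven, T. van Erven, W. Kotłowski. The many faces of exponential weights in online learning. COLT 2018.

[12] J. Hong, Z. Wang, J. Zhou. Dynamic privacy budget allocation improves data efficiency of differentially private gradient descent. FAccT 2022. arXiv:2101.07413.

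[13] H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. ECML PKDD 2016.

[14] N. Kuru, Ş. İ. Birbil, M. Gürbüzbalaban, S. Yıldırım. Differentially private accelerated optimization algorithms. arXiv:2008.01989.

[15] J. Lee, D. Kifer. Concentrated differentially private gradient descent with adaptive per-iteration privacy budget. KDD 2018.

[16] J. E. Martínez-Legaz. What is invexity with respect to the same η? Taiwanese J. Math., 2009.

[17] S. Masiha, N. Kiyavash, P. Thiran. Sharp first-order lower bounds under α-Polyak–Łojasiewicz conditions. arXiv:2606.28278.

[18] M. Menart, E. Ullah, R. Arora, R. Bassily, C. Guzmán. Differentially private non-convex optimization under the KL condition with optimal rates. ALT 2024.

[19] D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. JMLR, 2016.

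[20] V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. AISTATS 2005.

[21] D. Wang, M. Ye, J. Xu. Differentially private empirical risk minimization revisited: faster and more general. NeurIPS 2017.

[22] L. Yu, L. Liu, C. Pu, M. E. Gursoy, S. Truex. Differentially private model publishing for deep learning. IEEE S&P 2019.

[23] P. Yue, C. Fang, Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. COLT 2023.

[24] B. H. Zhang et al. Expected variational inequalities. ICML 2025.

## Appendix A. Preliminaries

We use Pinsker's inequality, the bound $e^{y-y^2}\le1+y$ for $y\ge-1/2$, and the Donsker–Varadhan inequality
$$\int\psi\,dQ\le\mathrm{KL}(Q\|\pi)+\ln\int e^\psi\,d\pi.$$
The next fact is standard (compare [13]). We include a proof that does not use smoothness.

**Lemma A.1.** Let $F$ be continuously differentiable and $\mu$-PL, with infimum $F^*$. For each $\theta$ there is a minimizer $u^*$ with $\frac\mu2\|u^*-\theta\|^2\le F(\theta)-F^*$.

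*Proof.* For $0<a<\sqrt{\mu/2}$, let $z$ minimize the coercive function $\sqrt{F-F^*}+a\|\cdot-\theta\|$. If $F(z)>F^*$, the first term has gradient norm at least $\sqrt{\mu/2}>a$, and a short descent step lowers the sum. Hence $F(z)=F^*$ and $a\|z-\theta\|\le\sqrt{F(\theta)-F^*}$. Let $a\uparrow\sqrt{\mu/2}$ and take the nearest minimizer. ∎

## Appendix B. Proofs

### B.1 Descent Fields

**Proof of Lemma 4.1.** Fix $\nu,\theta,u$. By Carathéodory's theorem, some mixture $\nu'$ with at most $D+2$ atoms gives the same mean as $\nu$ to
$$\big(\nabla f(\theta;x),\ f(\theta;x)-f(u;x)\big)\in\mathbb R^{D+1}.$$
Build a random dataset $d$ by first taking $\lfloor N\nu'(x)\rfloor$ copies of each $x$. At most $D+1$ places remain. Fill them independently, with probabilities proportional to the fractional parts of $N\nu'(x)$. The empirical distribution then has mean $\nu'$.

By (A1), each random sample's gradient has total variance at most $G^2/2$. Taking expectations in (A2) gives
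$$2\mu\big(f_\nu(\theta)-f_\nu(u)\big)\le\mathbb E\|\nabla f_d(\theta)\|^2\le\|\nabla f_\nu(\theta)\|^2+\frac{(D+1)G^2}{2N^2}.$$
Use $D+1\le2D$ and take the supremum over $u$. ∎

**Proof of Lemma 4.2.** The right side of (2) is at most $\frac12\|\nabla f_\nu(\theta)\|^2$, and $\inf\tilde f_\nu=f_\nu^*$. So (2) implies (1).

Conversely, fix $\theta,u$. Let $\hat\nu$ minimize over $\mathcal P$ the convex quadratic
$$\nu\mapsto\tfrac12\|\nabla f_\nu(\theta)\|^2-\mu\big(f_\nu(\theta)-f_\nu(u)\big),$$
and set $v=v_u(\theta)=\nabla f_{\hat\nu}(\theta)$. First-order optimality gives, for all $\nu\in\mathcal P$,
$$\langle v,\nabla f_\nu(\theta)-v\rangle\ge\mu\big[(f_\nu-f_{\hat\nu})(\theta)-(f_\nu-f_{\hat\nu})(u)\big].\tag{6}$$
By (A1), $f_\nu-f_{\hat\nu}$ is $G$-Lipschitz. We may therefore replace $u$ by any $u'$ on the right, at a cost of $\mu G\|u-u'\|$. Condition (1) for $\hat\nu$ gives
$$\mu\big(f_{\hat\nu}(\theta)-f_{\hat\nu}(u')\big)\le\tfrac12\|v\|^2+\mu\zeta.$$
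Combining these inequalities,
$$\langle v,\nabla f_\nu(\theta)\rangle-\tfrac12\|v\|^2\ge\mu\big(f_\nu(\theta)-f_\nu(u')-G\|u-u'\|-\zeta\big).$$
The supremum over $u'$ is (2).

Finally, let $(\hat\nu',v')$ be obtained in the same way from $u'$. Apply (6) to each minimizer with $\nu$ equal to the other, and add. This gives $\|v-v'\|^2\le\mu G\|u-u'\|$. Thus $v_u(\theta)$ is uniquely determined and continuous in $u$. ∎

### B.2 One Epoch

**Proof of Lemma 4.3.** For any mixture $\nu$ and $a>0$, a minimizer of $f_\nu+a\|\cdot\|$ satisfies $\|\nabla f_\nu\|\le a$. By continuity, there are rational points with arbitrarily small $\|\nabla f_\nu\|$. By (A1), they lie in $\Theta_0$ once this norm is below $G$. Hence
$$\inf_{\theta\in\Theta_0}\|\nabla f_\nu(\theta)\|=0.\tag{7}$$

Put $\xi=1/(\eta T)$ and $A(\theta)=(\langle\bar v_t(\theta),\nabla f(\theta;x)\rangle)_{x\in\mathcal X}$. Suppose the convex hull of $A(\Theta_0)$ misses the open convex set $\{z:z_x<\xi\text{ for all }x\}$. A separating functional must be nonnegative, so we can normalize it to a mixture $\nu$. Then
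$$\langle\bar v_t(\theta),\nabla f_\nu(\theta)\rangle\ge\xi\qquad\text{for all }\theta\in\Theta_0.$$
This contradicts (7), since $\|\bar v_t\|\le2G$.

The inequalities (3) are strict, so $p_t$ can have rational weights. There are countably many such distributions, and taking the first feasible one in a fixed enumeration is measurable. ∎

**Proof of Theorem 4.4.** Let $W_t=\int\exp\big(\eta\sum_{i\le t}\gamma_i(u)\big)\pi(du)$, so that $W_t/W_{t-1}=\int e^{\eta\gamma_t}\,dw_t$.

Condition on the past, $\theta_t$ and $\nu_t$. Write $v=v_u(\theta_t)$ and $y=\eta\langle v,\nabla f_{\nu_t}(\theta_t)\rangle$. Then
$$|y|\le4\eta G^2\le\tfrac12,\qquad y^2\le4\eta^2G^2\|v\|^2=\tfrac\eta2(1-\eta\varsigma^2)\|v\|^2.$$
Integrating over the Gaussian noise gives
$$\mathbb E_{Z_t}e^{\eta\gamma_t(u)}=\exp\Big(y-\tfrac\eta2(1-\eta\varsigma^2)\|v\|^2\Big)\le e^{y-y^2}\le1+y.$$

Average over $u\sim w_t$ and over the independent variables $\theta_t,\nu_t$. By (3), $\mathbb E[W_t/W_{t-1}\mid\text{past}]\le1+1/T$. Hence $\mathbb E\ln W_T\le\ln\mathbb EW_T\le1$. The Donsker–Varadhan inequality gives
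$$\eta\int\sum_{t=1}^T\gamma_t(u)\,Q(du)\le\mathrm{KL}(Q\|\pi)+\ln W_T.$$
Take expectations, use $\mathbb E[g_t\mid\text{past},\theta_t]=\nabla f_\nu(\theta_t)$, and divide by $\eta T$. ∎

### B.3 Dynamic Schedule

**Proof of Theorem 4.5.** Write $\Delta_j=f_\nu(\hat\theta_j)-f_\nu^*$ and condition on the first $j-1$ epochs. Take $u^*$ from Lemma A.1 at $\hat\theta_{j-1}$, and set $Q=\mathcal N(u^*,s^2I)$ with $s^2=\varepsilon_j/(\mu k)$. The Gaussian KL formula gives
$$\mathrm{KL}(Q\|\pi_j)\le\frac{\mu\|u^*-\hat\theta_{j-1}\|^2}{8\varepsilon_j}+\frac D2\ln(4k)\le\frac{\Delta_{j-1}}{4\varepsilon_j}+\frac D2\ln(4k).$$

We also have $\tilde f_\nu(u)-f_\nu^*\le\min\{\frac M2\|u-u^*\|^2,\ G\|u-u^*\|\}$. Under either condition on $k$, it follows that
$$\int\tilde f_\nu\,dQ-f_\nu^*\le\min\{MDs^2/2,\ Gs\sqrt D\}\le D\varepsilon_j/2.$$

Now (2) and (4) yield
$$\mathbb E[\Delta_j\mid\text{past}]\le\frac{\Delta_{j-1}}4+\zeta+\varepsilon_j\Big(1+\frac D2+\frac D2\ln(4k)\Big).$$
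The bracket is at most $3D\ln(ek)$. Since $\hat\theta_0\in\Theta_0$, the PL condition gives $\Delta_0\le2G^2/\mu$. Unrolling the recursion proves (5). ∎

**Proof of Theorem 4.6.** Epoch $j$ spends $R_j=2^{j-J-1}R\le R/2$. These budgets sum to less than $R$, which proves privacy.

We have $\varsigma_j^2/T=G^2/(N^2R_j)$ and $8G^2/T\le G^2/(N^2R_j)$. Therefore
$$\frac{2G^2}{\mu N^2R}\le\varepsilon_j\le\frac{2^{J-j+2}G^2}{\mu N^2R}.$$
The left inequality makes $k=\bar\kappa$ admissible in Theorem 4.5. The right inequality bounds the last term of (5) by $24\,\mathcal E\ln(e\bar\kappa)$. The first term of (5) is at most $G^2/(2\mu N^2R)$, and by Lemma 4.1 the second is at most $DG^2/(\mu N^2)$. ∎

### B.4 Lower Bound

**Proof of Theorem 4.7.** Throughout, $\kappa_0$ is a sufficiently large absolute constant.

*Step 1: the losses.* Put $h=\bar\kappa^{-1/4}\le1/8$ and write $\theta=(y,s)\in\mathbb R^{D-1}\times\mathbb R$. By a volume argument, the unit ball of $\mathbb R^{D-1}$ contains a set $\mathcal X$ of $K=\lceil(4h)^{-(D-1)}\rceil$ points at pairwise distances greater than $4h$. The closed balls $B_u$ of radius $2h$ around these points are disjoint, and
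$$\tfrac1{10}D\ln\bar\kappa\le\ln K\le D\ln\bar\kappa.$$

We use three auxiliary functions.

- $H_a$ is the convex Huber function with $H_a(0)=0$ and $\nabla H_a(z)=z/\max\{a,\|z\|\}$.
- $\psi$ is a fixed smooth odd function with $0\le\psi'\le1$. It equals the identity on $[-1,1]$ and is constant on $[2,\infty)$.
- $b_u(y)=\chi(\|y-u\|/h)$, where $\chi$ is a fixed smooth nonincreasing function equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

For an absolute constant $C_1\ge1$, we have $\|\nabla b_u\|\le C_1/h$ and $\|\nabla^2b_u\|_{\rm op}\le C_1/h^2$. With $\delta=h^2/(100C_1^2)$, define
$$F_u(y,s)=H_h(y-u)+\frac{\|y\|^2}{20}+\frac34H_\delta(s)+\frac{s^2}2-\psi(s)b_u(y).$$
For an absolute constant $C_2$, each $F_u$ is $C_2/h^2$-smooth, and everywhere
$$\|\nabla F_u-\nabla F_{u'}\|\le C_2/h,\qquad\|\nabla(\psi b_u)\|\le C_2/h.$$

If $y\notin B_u$, then $b_u(y)=0$ and $H_h(y-u)\ge\frac34\|y-u\|$. Also $\|y\|^2\ge\|u\|^2-2\|y-u\|$, so $F_u(y,s)\ge\|u\|^2/20$. On the other hand, $F_u(u,\frac14)\le\|u\|^2/20-1/32$. Thus
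$$F_u(y,s)-\min F_u\ge1/32\qquad\text{whenever }y\notin B_u.\tag{8}$$

*Step 2: every mixture is $\mu_0$-PL for an absolute $\mu_0>0$.* Let $F=\sum_u\nu_uF_u$ and $m=\sum_u\nu_ub_u$. Then $0\le m\le\max_u\nu_u$, and $m$ obeys the derivative bounds of $b_u$. Since $F$ is coercive, it has a minimizer.

We always have $|\partial_sF|\ge|s|-1$. For $\|y\|\ge2$ we also have $\|\nabla_yF\|\ge\|y\|/10-1$. Hence $\|y\|+|s|\le11(1+\|\nabla F\|)$. Since $F\ge-2$ and $F$ grows at most quadratically,
$$F-\min F\le C(1+\|\nabla F\|^2)$$
for an absolute $C$. This proves the PL inequality wherever $\|\nabla F\|\ge1/12$.

Call a point *flat* if $\|\nabla F\|<1/12$ there. We show that all flat points lie in one convex set on which $F$ is $0.07$-strongly convex. The global minimizers are flat, so this proves the PL inequality at flat points too.

If $s<-\delta$, then $\partial_sF\le-3/4$. If $s>\delta$, then $\partial_sF\ge\frac34+s-m(y)$. So every flat point satisfies
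$$|s|\le\delta,\qquad\text{or}\qquad\delta<s<\tfrac13\ \text{ and }\ m(y)>\tfrac23.\tag{9}$$

*Case 1: all $\nu_u\le2/3$.* By (9), flat points lie in the slab $|s|\le\delta$. There $F$ is a convex function plus
$$\frac{\|y\|^2}{20}+\frac{3s^2}{8\delta}-s\,m(y).$$
In a direction $(a,t)$, the second derivative of this expression is at least
$$\Big(\frac1{10}-\frac1{100}\Big)\|a\|^2+\frac{3t^2}{4\delta}-\frac{\|a\|\,|t|}{5\sqrt\delta}\ \ge\ 0.07\|a\|^2+\frac{t^2}{4\delta}.$$
Here we bounded the cross term by $\|a\|^2/50+t^2/(2\delta)$. The slab is the required set.

*Case 2: some $\nu_u>2/3$.* Suppose a flat point has $\|y-u\|\ge h$, and let $e=(y-u)/\|y-u\|$. We bound the contributions to $\langle\nabla_yF,e\rangle$.

- The Huber terms contribute at least $2\nu_u-1>1/3$.
- The quadratic term contributes at least $-1/10$.
- In the first alternative of (9), the term $-\psi(s)m(y)$ contributes at least $-\delta C_1/h\ge-1/100$. In the second, $s>0$ and $y\in B_u$, so its contribution is nonnegative because $b_u$ decreases radially.

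The sum exceeds $1/12$, a contradiction. Hence flat points lie in $\{\|y-u\|\le h,\ |s|\le1\}$. On this set $\psi(s)m(y)=\nu_us$ is linear, so $F$ is $0.1$-strongly convex.

*Step 3: scaling.* Set
$$g^2=\frac{G^2\ln K}{2N^2R},\qquad f(\theta;u)=\frac{\mu_0g^2}{\mu}F_u\Big(\frac{\mu\theta}{\mu_0g}\Big).$$
Every mixture is now $\mu$-PL, with smoothness at most $\mu C_2\sqrt{\bar\kappa}/\mu_0\le M$. Since $N^2R\ge D\bar\kappa/4$,
$$(C_2g/h)^2\le2C_2^2G^2\,\frac{\ln\bar\kappa}{\sqrt{\bar\kappa}}\le G^2,$$
so (A1) holds.

Take the dataset to be $N$ copies of a uniformly random $u\in\mathcal X$. After rescaling, the method observes $\nabla F_u(y_t,s_t)+Z_t/\sqrt{\lambda_t}$, where
$$\lambda_t=\frac{g^2N^2}{G^2\sigma_t^2},\qquad\sum_t\lambda_t\le\Lambda\triangleq\tfrac12\ln K.$$

*Step 4: the method cannot find the well.* Let $P_u$ be the law of the transcript, including the method's coins. Let $Q_u$ be its law when the term $\psi b_u$ is deleted from $F_u$. Let $Q_\circ$ be its law when $H_h(y-u)$ is deleted as well. The law $Q_\circ$ does not depend on $u$.

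Put $a_t=\nabla H_h(y_t-u)$, which has norm at most one. Under $Q_\circ$,
$$\Big(\frac{dQ_u}{dQ_\circ}\Big)^2=\exp\Big(\sum_t\big[2\sqrt{\lambda_t}\langle a_t,Z_t\rangle-2\lambda_t\|a_t\|^2\big]\Big)\exp\Big(\sum_t\lambda_t\|a_t\|^2\Big).$$
The first factor has mean one, even when queries and precisions are adaptive. The second is at most $e^\Lambda=\sqrt K$. Therefore, for any nonnegative functions $X_u$ of the transcript with $\sum_uX_u\le1$, two applications of Cauchy–Schwarz give
$$\frac1K\sum_u\mathbb E_{Q_u}X_u\le\frac{K^{1/4}}K\sum_u\sqrt{\mathbb E_{Q_\circ}X_u}\le K^{-1/4}.\tag{10}$$

Apply (10) first to $X_u=\Lambda^{-1}\sum_t\lambda_t\mathbb I\{y_t\in B_u\}$. The gradients defining $P_u$ and $Q_u$ agree outside $B_u$ and differ by at most $C_2/h$ inside it. Since $D\ge13$, we have $h^{-2}\le16K^{1/6}$. The chain rule for KL divergence now gives
$$\frac1K\sum_u\mathrm{KL}(Q_u\|P_u)\le\frac{C_2^2\Lambda}{2h^2}K^{-1/4}\le4C_2^2K^{-1/12}\ln K\le\frac18.$$
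By Pinsker's and Jensen's inequalities, the average total variation distance between $P_u$ and $Q_u$ is at most $1/4$.

Apply (10) next to $X_u=\mathbb I\{\hat y\in B_u\}$, where $(\hat y,\hat s)$ is the rescaled output. We obtain
$$\frac1K\sum_uP_u(\hat y\in B_u)\le K^{-1/4}+\frac14\le\frac12.$$
By (8), the average excess risk is at least
$$\frac{\mu_0g^2}{64\mu}\ge\frac{\mu_0}{1280}\,\mathcal E\ln\bar\kappa.\qquad∎$$

### B.5 Extensions

**Proof of Theorem 4.8.** Let $z=6G^2(1+\ln|U|)/(N^2R)$. Choose $\lambda>0$ so that $1/(2\lambda)$ is a supergradient of $\omega$ at $z$, and put $\zeta=\omega(z)-z/(2\lambda)$. Concavity gives
$$\lambda\big(f_\nu(\theta)-f_\nu^*-\zeta\big)\le\tfrac12r_\nu(\theta)^2.$$

Fix $\theta\in\Theta_0$ and $u\in U$. Write $\phi_\nu=\sum_x\nu(x)\phi(\theta;x)$, and let $\Pi$ be the projection onto $\mathcal K_\theta$. The map $a\mapsto\frac12\|\Pi a\|^2$ is convex with gradient $\Pi a$, and $\langle\Pi a,a\rangle=\|\Pi a\|^2$.

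Let $\hat\nu$ minimize $\frac12\|\Pi\phi_\nu\|^2-\lambda(f_\nu(\theta)-f_\nu(u))$ over $\mathcal P$, and set $v=v_u(\theta)=\Pi\phi_{\hat\nu}$. First-order optimality gives (6) with $(\phi_\nu,\lambda)$ in place of $(\nabla f_\nu(\theta),\mu)$. Combining it with the display above for $\hat\nu$ yields
$$\lambda\big(f_\nu(\theta)-f_\nu(u)-\zeta\big)\le\langle\phi_\nu,v\rangle-\tfrac12\|v\|^2.$$

Run Algorithm 1 with $\phi$ in place of the gradient, the uniform prior on $U$, $T=\lceil4N^2R\rceil$ and $\varsigma^2=G^2T/(N^2R)$. It is $R/2$-zCDP by composition.

Each $\bar v_t(\theta)$ lies in $\mathcal K_\theta$, so $\langle\bar v_t(\theta),\phi_\nu\rangle\le2G\,r_\nu(\theta)$. The separation argument of Lemma 4.3 therefore applies, with $\inf r_\nu=0$ replacing (7). The proof of Theorem 4.4 uses only (3) and the norm bounds, so it applies unchanged. Taking $Q$ to be the point mass at $u$ gives
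$$\mathbb Ef_d(\hat\theta)-f_d(u)\le\zeta+\frac z{2\lambda}=\omega(z).\qquad∎$$

**Proof of Theorem 4.9.** Let $\nu_t$ be the point mass at a fresh sample. Use $J=\lceil\log_4N\rceil$ epochs, with $T_j=\lfloor2^{j-J-1}N\rfloor$ and $\varsigma_j^2=G^2/R$. Then $\sum_jT_j\le N$.

Since $2^{-J}N\ge1$, we have $T_j\ge2^{j-J-2}N$. With $R\le1$ this gives
$$\varepsilon_j\le\frac{36\cdot2^{J-j}G^2}{\mu NR}.$$
Theorem 4.5 with $\nu=P$, $\zeta=0$ and $k=\kappa$ bounds the excess population risk by
$$\frac{2G^2}{\mu N}+\frac{216\,G^2D\ln(e\kappa)}{\mu NR}.\qquad∎$$
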